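\documentclass[a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\RegSq}{\mathbf{Reg}_{\mathsf{Sq}}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Regret Analysis for Interaction-Grounded Learning\\ in Contextual Markov Decision Processes}
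\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit Interaction-Grounded Learning (IGL) in contextual episodic Markov Decision Processes (MDPs) with personalized feedback, for which \citet{zhang2026} give an $\otil(T^{3/4})$ regret guarantee. We establish this guarantee with a simpler algorithm and a short, self-contained proof. The key observation is that the least-squares model they fit to predict actions from feedback already determines the mean reward, so it suffices to explore, fit that model once, and plan. The argument drops two of their five assumptions and improves the regret to $\otil((SLT)^{2/3})$, where $S$ is the number of states and $L$ is their separation parameter. We also show that some change to their algorithm is necessary to attain the dependence on $S$ that they state.
\end{abstract}

\section{Introduction}

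Many interactive systems never see the reward they are meant to maximize. They see a user's reaction, whose meaning may differ from one user to the next. Interaction-Grounded Learning \citep{xie2021} models this situation by a latent binary reward and an unknown feedback mechanism.

\citet{zhang2026} recently brought the personalized version of this model to episodic MDPs. With $S$ states, $K$ actions and horizon $H$, their main result (Theorem~4.3) states that an oracle-efficient learner achieves
\begin{equation}\label{eq:target}
\Reg=\otil\Big(T^{3/4}S^{1/2}K^{1/4}H^{1/4}L^{1/2}+\sqrt{TSKH\,\RegSq}\Big),
\end{equation}
where $L$ is defined in Eq.~\eqref{eq:L} and $\RegSq$ is the regret of an online regression oracle. Their learner finds a homing policy for each final state, discards the states that are hard to reach, and fits the posterior of the action given the feedback. It then turns feedback into Lipschitz proxy rewards and runs a contextual MDP algorithm on these misspecified rewards. The analysis imports the regret bounds of \citet{zanette2019} and \citet{levy2023}. This raises the following question:
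\begin{center}
\it Is there a short proof of this guarantee from first principles?
\end{center}

\subsection{Our Contribution}
We give such a proof. It consists of three lemmas, stated in Section~\ref{sec:reward}:
(i) \emph{Exploration}, where a single backward recursion both directs data collection and bounds the planning error;
(ii) \emph{Inverse kinematic learning}, the usual least-squares bound for a finite class; and
(iii) \emph{Reward recovery}, a deterministic inequality saying that any model with an accurate posterior yields accurate mean rewards.
The third lemma is the new ingredient. It removes the whole second learning problem: the proxy rewards, their misspecification analysis, the online oracle, the log-barrier analysis and the log-loss bound for transitions. The first lemma replaces the homing policies and the reachability test. The only concentration result we quote is Hoeffding's inequality.

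In Section~\ref{sec:policy}, we combine the lemmas into an $\otil((SLT)^{2/3})$ regret bound. It implies Eq.~\eqref{eq:target} in every parameter and for every $T$, using only the first three assumptions of \citet{zhang2026} and only their offline oracle. The bound is for our Algorithm~\ref{alg:main}, not for their original algorithm. This is unavoidable, since that algorithm can violate Eq.~\eqref{eq:target} by a power of $S$ (Proposition~\ref{prop:counter}, which our main proof does not use).

\subsection{Related Works}

\paragraph{Interaction-Grounded Learning}
\citet{xie2022} learn a decoder up to a flip of the two reward values and undo the flip by comparing an average with $1/2$; we use the same device. \citet{maghakian2023} introduced inverse kinematics for personalized feedback and derived the posterior formula. They mention extracting a reward predictor directly, but work with a threshold rule instead. \citet{zhang2024} introduced the least-squares problem in Eq.~\eqref{eq:erm}, proved a fast rate for it, and obtained $\otil(T^{2/3})$ regret for $H=1$ through proxy rewards, with explore-then-exploit as one of their two methods. The closest work is \citet{zhang2026}, which contains the only earlier multi-step analysis we know of. We take from it the model, the separation $\kappa$, and the test for homogeneous states at threshold $\kappa/2$.

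\paragraph{Contextual MDPs and Reward-Free Exploration}
With observed rewards, \citet{levy2022} explore without looking at the context, regress at each state, and then plan separately for each context. We follow this outline. Our exploration rule is RF-UCRL \citep{kaufmann2021}, which descends from \citet{fiechter1994}. Lemma~\ref{lem:explore} adapts the RF-UCRL analysis by adding a bonus on the last layer, and we prove it in full.

\section{Preliminaries}

We use the model of \citet{zhang2026}. The action set is $[K]=\{1,\dots,K\}$. The $S$ states form layers $\calS_1=\{s_1\},\calS_2,\dots,\calS_H$ of sizes $S_1,\dots,S_H$. An unknown kernel $P$, which does not depend on the context, leads from each layer to the next.

\paragraph{Learning Protocol.}
In each of $T$ episodes, a context $x$ is drawn independently from an unknown distribution $\calD$. The learner sees $x$ and follows a policy $\pi_t(\cdot\mid x,s)$, producing $(s_1,a_1,\dots,s_H,a_H)$. A hidden reward $r\sim\mathrm{Bernoulli}(f^\star(x,s_H,a_H))$ is then drawn, and the learner sees only a feedback signal $y$.

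\begin{assumption}[Conditional Independence of Feedback]\label{asm:feedback}
Given the context, the trajectory and the reward, the law of $y$ depends only on $(x,s_H,r)$.
\end{assumption}

\begin{assumption}[Realizability]\label{asm:realize}
The learner has a finite class $\calF\ni f^\star$ of $[0,1]$-valued functions. For each $s\in\calS_H$, it also has a finite class $\Phi_s$ of $\{0,1\}$-valued functions, one of which satisfies $\phi_s^\star(x,y)=r$ whenever $s_H=s$.
\end{assumption}

\paragraph{Identifiability for States.}
We write $f(x,s)\in[0,1]^K$ for the vector $(f(x,s,a))_{a\in[K]}$ and $\one$ for the all-one vector.

\begin{assumption}\label{asm:identify}
There are known constants $M\in(0,K/2)$, $\theta\in(0,1)$ and $c\in[0,1]$ with $\theta(K-M)>M$ such that every vector $p=f^\star(x,s)$ is either \emph{heterogeneous} ($\sum_ap_a\le M$ and $\max_ap_a\ge\theta$) or \emph{homogeneous} ($p=c\one$).
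\end{assumption}

\paragraph{Goal.}
Let $V(\pi)$ be the expected reward of $\pi$, averaged over contexts, and let $V^\star=\max_\pi V(\pi)$. The regret is $\Reg\triangleq TV^\star-\E\big[\sum_{t=1}^TV(\pi_t)\big]$.

\paragraph{Other Notations.}
The constants of \citet{zhang2026} are
\begin{equation}\label{eq:L}
\kappa\triangleq\frac{K\theta-M}{K(K-M)}=\frac1K-\frac{1-\theta}{K-M},\qquad
\xi\triangleq\frac12\Big(\frac\theta M-\frac1{K-M}\Big),\qquad
L\triangleq\frac4\kappa+\frac1\xi.
\end{equation}
They are positive, with $\kappa\le1/K$ and hence $L\ge4K$. We let $u\triangleq\one/K$, write $e_a$ for a standard basis vector, and abbreviate $Pv(s,a)\triangleq\sum_{s'}P(s'\mid s,a)v(s')$. The only logarithmic factor in our bound is $\iota\triangleq\log(3SKT^2|\calF|\max_s|\Phi_s|)\ge1$.

\section{Reward Learning}\label{sec:reward}

In this section, we estimate $f^\star$ in three steps: we collect data, fit the posterior of the last action, and read the rewards off the fitted model. The proofs are in Appendix~\ref{app:reward}.

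\subsection{Step 1: Exploration}\label{sec:explore}

Let $n_t(s,a)$ and $n_t(s)$ count visits before episode $t$. Let $\wh P_t$ be the empirical kernel at that time, taken to be uniform on the next layer at unvisited pairs. Define bonuses $b_t$ and uncertainties $W_t$ backward through the layers:
\begin{align*}
s\in\calS_H:&& b_t(s)&\triangleq L\sqrt{\frac{S_H\,\iota}{n_t(s)+1}},& W_t(s)&\triangleq\min\{1,b_t(s)\},\\
s\in\calS_h,\ h<H:&& b_t(s,a)&\triangleq\sqrt{\frac{S_{h+1}\,\iota}{n_t(s,a)+1}},& W_t(s)&\triangleq\min\Big\{1,\max_a\big[b_t(s,a)+\wh P_tW_t(s,a)\big]\Big\}.
\end{align*}
The \emph{exploration policy} $\pi_t$ takes a maximizing action in layers $h<H$ and a uniformly random action in layer $H$. It ignores contexts and feedback. The next lemma shows that $W_t(s_1)$ controls the planning error and soon becomes small.

\begin{lemma}\label{lem:explore}
Suppose that the exploration policy is run for $N\le T$ episodes.
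\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-1/T$, the following holds for all $t\le N$, all $Z\ge1$, and all reward tables $R,\wh R:\calS_H\times[K]\to[0,1]$ with $|R(s,a)-\wh R(s,a)|\le Zb_t(s)$ for all $(s,a)$. The values of any policy in the MDPs $(P,R)$ and $(\wh P_t,\wh R)$ differ by at most $ZW_t(s_1)$.
\item $\E\big[\min_{t\le N}W_t(s_1)\big]\le6SL\sqrt{\iota/N}$.
\end{enumerate}
\end{lemma}

\subsection{Step 2: Inverse Kinematic Learning}

For $g\in[0,1]^K$ with average entry $\bar g$, define two probability vectors
\begin{equation}\label{eq:mix}
g^{(1)}\triangleq\frac{g}{K\bar g},\qquad g^{(0)}\triangleq\frac{\one-g}{K(1-\bar g)},
\qquad\text{so that}\qquad \bar g\,g^{(1)}+(1-\bar g)\,g^{(0)}=u.
\end{equation}
A fraction with denominator zero is read as $u$.

Fix $s\in\calS_H$. A \emph{uniform sample at $s$} is a triple $(x,a,y)$ with $x\sim\calD$, an independent uniform action $a$, and the resulting feedback $y$. Since $(x,y)$ determines $r$, and $y$ is independent of $a$ given $(x,r)$, the law of $a$ given $(x,y)$ equals its law given $(x,r)$. By Bayes' rule, this law is $f^\star(x,s)^{(r)}$. Thus, if we set
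\[
q_{f,\phi}(x,y)\triangleq f(x,s)^{(\phi(x,y))},
\]
then $q^\star\triangleq q_{f^\star,\phi_s^\star}$ satisfies $q^\star(x,y)=\E[e_a\mid x,y]$. Given a dataset $D_s$, we compute
\begin{equation}\label{eq:erm}
(\wh f_s,\wh\phi_s)\in\argmin_{(f,\phi)\in\calF\times\Phi_s}\ \sum_{(x,a,y)\in D_s}\|q_{f,\phi}(x,y)-e_a\|_2^2.
\end{equation}
This is the empirical risk minimization (ERM) step of \citet{zhang2026}, with the minimizer given as the pair that defines it.

\begin{lemma}\label{lem:erm}
If $D_s$ consists of $n\ge0$ independent uniform samples at $s$, then
\[
n\,\E\big\|q_{\wh f_s,\wh\phi_s}(x,y)-q^\star(x,y)\big\|_2^2\le32\,\iota,
\]
where the expectation is over $D_s$ and a fresh uniform sample.
\end{lemma}

\subsection{Step 3: Reward Recovery}

By Eq.~\eqref{eq:mix}, the point $u$ lies on the segment between $g^{(0)}$ and $g^{(1)}$. Unless $g$ is constant, its position on that segment reveals $\bar g$, and hence $g$. So the two posteriors leave only two ambiguities: $g$ may be swapped with $\one-g$, and all constant vectors look alike. Assumption~\ref{asm:identify} resolves both, which suggests the following map $\Rec(g)$:
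\begin{enumerate}[nosep]
\item If $\bar g>1/2$, replace $g$ by $\one-g$.
\item Return $c\one$ if $\|g^{(0)}-u\|_\infty\le\kappa/2$, and return $g$ otherwise.
\end{enumerate}
Our key lemma says that this recovery is stable. The candidate $f$ need not satisfy Assumption~\ref{asm:identify}.

\begin{lemma}\label{lem:recover}
For every context $x$, state $s\in\calS_H$ and pair $(f,\phi)\in\calF\times\Phi_s$,
\[
\big\|\Rec(f(x,s))-f^\star(x,s)\big\|_\infty\le2L\;\E_y\big\|q_{f,\phi}(x,y)-q^\star(x,y)\big\|_\infty,
\]
where $y$ is the feedback to a uniformly random action at $(x,s)$.
\end{lemma}

\section{Policy Learning}\label{sec:policy}

With estimates of the rewards and the transitions in hand, it only remains to plan. Algorithm~\ref{alg:main} gives the complete procedure. It makes $S_H$ calls to the ERM oracle and performs one backward induction per episode.

\begin{algorithm}[ht]
\caption{Explore, Fit, and Plan}\label{alg:main}
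\textbf{Input:} classes $\calF$ and $(\Phi_s)_{s\in\calS_H}$, exploration length $N\le T$.
\begin{enumerate}[nosep]
\item Run the exploration policy of Section~\ref{sec:explore} for $N$ episodes. Let $\tau\in[N]$ be the first minimizer of $W_t(s_1)$.
\item For each $s\in\calS_H$, let $D_s$ hold the triples $(x,a_H,y)$ of the $n_\tau(s)$ episodes before $\tau$ that ended at $s$. Compute $\wh f_s$ by Eq.~\eqref{eq:erm}.
\item In each remaining episode, observe $x$, set $\wh R_x(s,\cdot)=\Rec(\wh f_s(x,s))$ for all $s\in\calS_H$, and follow an optimal policy of the MDP $(\wh P_\tau,\wh R_x)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:feedback}, \ref{asm:realize} and~\ref{asm:identify} hold, and let $N=\min\{T,\lceil(SLT)^{2/3}\iota^{1/3}\rceil\}$. For every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\Reg\le147\min\big\{T,\ (SLT)^{2/3}\iota^{1/3}\big\}\le147\,T^{3/4}S^{1/2}L^{1/2}\iota^{1/4}.
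\]
In particular, it satisfies Eq.~\eqref{eq:target}.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It needs neither the online regression oracle nor the realizability of proxy rewards (Assumptions~4.1 and~4.2 of \citealp{zhang2026}). The exponent $2/3$ matches the single-step result of \citet{zhang2024}.

One may ask whether the original algorithm could have been kept. The last display in the proof of \citet{zhang2026} contains the terms $SN_0/\eps$, $TS\eps$, $HSKT/\gamma$ and $\gamma TKL^2/N_0$, where $\eps,\gamma,N_0$ are tuning parameters. Their product is $T^3S^3K^2HL^2$, so one of them is always at least $T^{3/4}S^{3/4}K^{1/2}H^{1/4}L^{1/2}$. This leaves the exponent of $T$ intact, but exceeds the first term of Eq.~\eqref{eq:target}. The following result, proved in Appendix~\ref{app:counter}, shows that a sharper analysis cannot remove the factor $S^{3/4}$.

\begin{proposition}\label{prop:counter}
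Let $H$ be sufficiently large, $n=7^{H-1}$ and $T\ge n^{10}$. There are classes with $|\calF|=4$ and $|\Phi_s|=1$, an ERM tie-breaking rule, and an online oracle with $\RegSq\le2\sqrt T$ with the following property. For every choice of $(\eps,\gamma,N_0)$, Algorithm~1 of \citet{zhang2026} has regret $\Omega((ST)^{3/4})$ on some instance that satisfies all five of their assumptions with $n\le S\le2n$, $K=7$ and $L=400/3$.
\end{proposition}

On these instances, Eq.~\eqref{eq:target} would read $\otil(T^{3/4}S^{1/2})$, which fails when $T=n^k$ for any fixed $k\ge10$. The oracle and the tie-breaking rule are chosen unfavorably, as their assumptions permit.

\section{Conclusion and Future Works}

We showed that the inverse kinematic model in personalized IGL determines the mean reward in a stable way. As a result, one least-squares fit per final state and a standard exploration rule give the guarantee of \citet{zhang2026}, with a better rate and fewer assumptions. We do not know whether the same oracle allows $\otil(\sqrt T)$ regret. Context-dependent transitions also fall outside our argument.

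\appendix

\section{Omitted Details in Section~\ref{sec:reward}}\label{app:reward}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
Let $\calE_t$ be the event that $\wh P_t(\cdot\mid s,a)$ is within $b_t(s,a)$ of $P(\cdot\mid s,a)$ in total variation, for all pairs $(s,a)$ outside the last layer. On $\calE_t$,
\begin{equation}\label{eq:tv}
|(\wh P_t-P)v(s,a)|\le b_t(s,a)\qquad\text{for every $[0,1]$-valued $v$.}
\end{equation}
Unvisited pairs satisfy the condition because their bonus is at least $1$. For $s\in\calS_h$, view the successive transitions from $(s,a)$ as an i.i.d.\ sequence drawn in advance. Hoeffding's inequality, applied to each subset of $\calS_{h+1}$, shows that the condition fails after $n\ge1$ of them with probability at most
\[
2^{S_{h+1}}\exp\big(-2nS_{h+1}\iota/(n+1)\big)\le2e^{-\iota}.
\]
A union bound over $(s,a)$ and $n\le T$ gives $\Pr[\bigcap_{t\le N}\calE_t]\ge1-1/T$.

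(i) Assume $\calE_t$, and let $v,\wh v$ be the value functions of the policy in the two MDPs. Both are $[0,1]$-valued, so $|v-\wh v|\le1\le Z$. We prove $|v-\wh v|\le ZW_t$ by backward induction. On the last layer, it follows from the hypothesis on $R,\wh R$. On earlier layers, it follows from
\[
|v(s)-\wh v(s)|\le\max_a\Big[|(P-\wh P_t)v(s,a)|+\wh P_t|v-\wh v|(s,a)\Big]\le Z\max_a\big[b_t(s,a)+\wh P_tW_t(s,a)\big].
\]

(ii) On $\calE_t$, Eq.~\eqref{eq:tv} gives $W_t(s)\le2b_t(s,a)+PW_t(s,a)$ for the action $a$ that $\pi_t$ takes at $s\notin\calS_H$. The event $\calE_t$ is determined before episode $t$. Unrolling the inequality along that episode's trajectory $(s_{t,h},a_{t,h})_{h}$ therefore yields
\[
\E[W_t(s_1)]\le\frac1T+2\,\E\Big[\sum_{h<H}b_t(s_{t,h},a_{t,h})+b_t(s_{t,H})\Big].
\]
Now sum over $t\le N$. Each layer receives $N$ visits, so $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and Cauchy--Schwarz give
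\[
\sum_{t=1}^N\E[W_t(s_1)]\le1+4\sqrt{N\iota}\Big(\sum_{h<H}\sqrt{KS_hS_{h+1}}+LS_H\Big)\le6SL\sqrt{N\iota}.
\]
The last step uses $\sum_{h<H}\sqrt{S_hS_{h+1}}\le S$ and $\sqrt K\le L/4$. The minimum over $t$ is at most the average.
\end{proof}

The next proof is the standard exponential-moment argument for fast rates (see, e.g., \citealp{vanerven2015}).

\begin{proof}[Proof of Lemma~\ref{lem:erm}]
For a candidate $q=q_{f,\phi}$, let
\[
\ell_q\triangleq\|q-e_a\|_2^2-\|q^\star-e_a\|_2^2=\langle q-q^\star,\ q+q^\star-2e_a\rangle,\qquad \delta_q\triangleq\E\|q-q^\star\|_2^2.
\]
Since $q^\star=\E[e_a\mid x,y]$, we have $\E\ell_q=\delta_q$. Since the simplex has diameter $\sqrt2$, we have $|\ell_q|\le2$ and $\E\ell_q^2\le8\delta_q$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ now gives $\E e^{-\ell_q/16}\le1-\delta_q/32\le e^{-\delta_q/32}$. The minimizer $\wh q$ satisfies $\sum_{D_s}\ell_{\wh q}\le0$, so
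\[
\E\exp\Big(\frac{n\delta_{\wh q}}{32}\Big)\le\sum_q\E\exp\Big(\frac{n\delta_q}{32}-\frac1{16}\sum_{D_s}\ell_q\Big)\le|\calF||\Phi_s|\le e^\iota.
\]
Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recover}]
We first record a fact about the constants. With $m\triangleq M/K<1/2$, the bound $\kappa\le1/K$ gives
$2\xi=\kappa\frac{1-m}{m}-\frac1K\cdot\frac{m}{1-m}\le\kappa\frac{1-2m}{m(1-m)}$. Hence
\begin{equation}\label{eq:const}
L\kappa(1-2m)\ge4(1-2m)+2m(1-m)\ge4-7m\ge\tfrac12.
\end{equation}

All norms below are $\ell_\infty$-norms. Write $p=f^\star(x,s)$, $g=f(x,s)$, $\mu=\bar p$ and $\nu=\bar g$. Flipping $g$ only swaps $g^{(0)}$ and $g^{(1)}$, so we may assume $\nu\le1/2$. Then Eq.~\eqref{eq:mix} gives
\begin{equation}\label{eq:order}
\|g^{(0)}-u\|\le\|g^{(1)}-u\|.
\end{equation}
For $r\in\{0,1\}$, let $g^{(j_r)}$ be the nearer of $g^{(0)},g^{(1)}$ to $p^{(r)}$, and let $d_r$ be its distance from $p^{(r)}$. The reward is $1$ with probability $\mu$, so the expectation in the lemma is at least $\eta\triangleq\mu d_1+(1-\mu)d_0$. It suffices to show $\|\Rec(g)-p\|\le2L\eta$. The left side is at most $1$, so we may assume $\eta<1/(2L)\le\kappa/8$.

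\smallskip\noindent\textbf{Case 1: $p$ is homogeneous.}
Here $p^{(0)}=p^{(1)}=u$, so Eq.~\eqref{eq:order} gives $\|g^{(0)}-u\|=\eta<\kappa/2$. Thus $\Rec(g)=c\one=p$.

\smallskip\noindent\textbf{Case 2: $p$ is heterogeneous.}
Here $0<\mu\le m<1/2$, so $\mu(d_0+d_1)\le\eta$ and $d_0\le2\eta$. The coordinate of the best action shows that
\[
\beta\triangleq\|p^{(0)}-u\|\ge\frac1K-\frac{1-\theta}{K-M}=\kappa.
\]
By Eq.~\eqref{eq:mix}, $\|p^{(1)}-u\|=\beta(1-\mu)/\mu$ and $\|p^{(1)}-p^{(0)}\|=\beta/\mu$.

If $(j_0,j_1)\ne(0,1)$, then $\|g^{(j_1)}-u\|\le\|g^{(j_0)}-u\|$ by Eq.~\eqref{eq:order}. The triangle inequality then gives $\beta(1-\mu)/\mu\le d_1+d_0+\beta$. So $\eta\ge\beta(1-2\mu)\ge1/(2L)$ by Eq.~\eqref{eq:const}, a contradiction. Therefore $d_r=\|p^{(r)}-g^{(r)}\|$ for both values of $r$. In particular $\|g^{(0)}-u\|\ge\kappa-2\eta>\kappa/2$, and $\Rec(g)=g$.

It remains to compare $g$ with $p$. Eq.~\eqref{eq:mix} yields the two identities
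\begin{align*}
(\mu-\nu)\big(p^{(1)}-p^{(0)}\big)&=\nu\big(g^{(1)}-p^{(1)}\big)+(1-\nu)\big(g^{(0)}-p^{(0)}\big),\\
g-p&=(\nu-\mu)Kp^{(0)}+K(1-\nu)\big(p^{(0)}-g^{(0)}\big).
\end{align*}
The first gives $|\mu-\nu|\le\mu(d_0+d_1)/\beta\le\eta/\kappa$. Since $\|Kp^{(0)}\|\le2$, the second gives
$\|g-p\|\le2\eta/\kappa+2K\eta\le4\eta/\kappa\le L\eta$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:policy}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\omega$ be the list of the $N$ exploration paths $(s_1,a_1,\dots,a_{H-1},s_H)$. The exploration policies depend only on earlier paths, and $P$ ignores the context. We may therefore generate $\omega$ first, and draw the contexts, last actions, rewards and feedback afterwards. Given $\omega$, the quantities $\tau$, $b_\tau$ and $W_\tau$ are fixed, and $D_s$ consists of $n_\tau(s)$ independent uniform samples at $s$.

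For a fresh context $x\sim\calD$, define
\[
\mathrm{err}_s\triangleq\|\wh R_x(s,\cdot)-f^\star(x,s)\|_\infty\le1,\qquad
Z\triangleq\Big(1+\sum_{s\in\calS_H}\frac{\mathrm{err}_s^2}{b_\tau(s)^2}\Big)^{1/2}.
\]
Lemma~\ref{lem:recover}, Jensen's inequality and Lemma~\ref{lem:erm} give
\[
(n_\tau(s)+1)\,\E[\mathrm{err}_s^2\mid\omega]\le4L^2\cdot32\iota+1\le129L^2\iota.
\]
By the definition of $b_\tau(s)$, it follows that $\E[Z^2\mid\omega]\le130$, and so $\E[Z\mid\omega]\le12$.

By construction, $Z\ge1$ and $\mathrm{err}_s\le Zb_\tau(s)$ for all $s$. On the event of Lemma~\ref{lem:explore}(i), every policy's value in context $x$ is thus estimated to within $ZW_\tau(s_1)$. The planned policy $\wh\pi$ then loses at most $2ZW_\tau(s_1)$ in that context. Lemma~\ref{lem:explore}(ii) gives
\[
\E[V^\star-V(\wh\pi)]\le24\,\E[W_\tau(s_1)]+1/T\le144\,SL\sqrt{\iota/N}+1/T.
\]
Let $B\triangleq(SLT)^{2/3}\iota^{1/3}\ge1$. Exploration costs at most $N\le2B$. If any episodes remain, then $N\ge B$, and they cost at most $144B+1$ in total. Together with $\Reg\le T$, this proves the first inequality. The second is $\min\{1,z^{1/3}\}\le z^{1/4}$ with $z=S^2L^2\iota/T$. \qed

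\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

This subsection only explains why the algorithm had to change. Take $K=7$, $M=2$, $\theta=1/2$ and $c=0$, so that $\kappa=3/70$, $\xi=1/40$ and $L=400/3$. Layer $h$ has $7^{h-1}$ states, and we call the final states \emph{leaves} $1,\dots,n$. Put $\Delta\triangleq\frac16n^{3/4}T^{-1/4}=o(1)$, with asymptotics as $n\to\infty$. We show that $\Reg=\Omega(\Delta T)$.

\paragraph{The Original Algorithm.}
Its first phase uses context-independent policies. It estimates how often each leaf is reached by that leaf's homing policy, from at least $\eps^{-2}\log(ST^2)$ episodes, and \emph{retains} the leaf if the estimate is at least $4\eps$. By Hoeffding's inequality, all estimates are accurate to within $\eps$ with probability $1-o(1)$. For one retained leaf at a time, it then collects $N_0$ uniform samples ($N_0+1$ in the pseudocode) and solves Eq.~\eqref{eq:erm}. If this phase outlasts the horizon, we let it finish and count only the first $T$ episodes.

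In the second phase, each episode ending at a retained leaf sends a proxy reward $J(v,a)$ to the oracle, where $v$ is the fitted posterior. Here $J(u,a)=0$. When $\|v-u\|_\infty\ge\kappa$, we have $J(v,a)=1$ if $v_a\ge1/4$, and $J(v,a)=0$ if $v_a\le1/5$. The policy maximizes predicted reward plus a log-barrier over occupancy measures, so it depends on the context only through the predictions. The maximizer is unique by strict concavity. Swapping two actions at a leaf therefore shows that a weakly larger prediction receives weakly larger probability.

\paragraph{Construction.}
Let $y=r$, with the identity as the only decoder. The contexts are the numbers $j\in[7]$, together with a \emph{common} context $i^{\rm c}$ and a \emph{rare} context $i^{\rm r}$ for each leaf $i$. Let
\[
p_\pm\triangleq(\tfrac12\pm\Delta,\tfrac12\mp\Delta,0,0,0,0,0),\qquad w\triangleq(0,0,1,1,1,1,1),\qquad \calF\triangleq\{f^\star,f_+,f_-,g\}.
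\]
In context $j$, all four functions equal $e_j$ at every leaf, except that $g$ vanishes off leaf $1$. In contexts $i^{\rm c}$ and $i^{\rm r}$, all four vanish off leaf $i$, and their values at leaf $i$ are
\[
\begin{array}{c|cccc}
&f^\star&f_+&f_-&g\\\hline
i^{\rm c}&p_+&p_+&p_-&p_-\\
i^{\rm r}&0&w&w&p_-
\end{array}
\]
The vectors $e_j$ and $p_+$ are heterogeneous, and $0$ is homogeneous. Under the true posterior the proxy equals $r$, so its mean is $f^\star\in\calF$, as their Assumption~4.2 requires.

ERM breaks ties in favor of $f_\pm$. The online oracle predicts $g$ until its cumulative loss exceeds that of some $f\in\calF$ by more than $\sqrt T$. It then switches to a fresh run of exponentially weighted averaging, whose squared-loss regret on $[0,1]$ is at most $2\log|\calF|$ \citep[Section~3.3]{cbl2006}. Its regret on every sequence is thus at most $\sqrt T+1+2\log4\le2\sqrt T$. It remains to choose $P$ and $\calD$.

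\paragraph{Case 1: $\eps\ge\Delta/n$.}
Let $\calD$ be uniform on $[7]$. Let each leaf other than $1$ be reached with probability $\Delta/n$, whatever the actions. With probability $1-o(1)$, none of these leaves is retained. The oracle then sees only data on which all of $\calF$ agrees, so it always predicts $g$, and the second-phase policy is uniform off leaf $1$. Every episode of either phase costs at least $\frac67(n-1)\Delta/n$.

\paragraph{Case 2: $\eps<\Delta/n$ and $N_0\ge\Delta^2T/n^2$.}
Use the same instance with $5\Delta/n$ in place of $\Delta/n$. With probability $1-o(1)$, leaves $2,\dots,n$ are all retained. Collecting their samples takes at least $(n-1)N_0\ge\Delta^2T/(2n)$ successes, and each episode succeeds with probability $5\Delta/n$. By Markov's inequality, this needs more than $\Delta T/20$ episodes with probability at least $1/2$. Each first-phase episode costs $6/7$.

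\paragraph{Case 3: $N_0<\Delta^2T/n^2$.}
Let $P$ be the deterministic $7$-ary tree. Draw a leaf $i$ uniformly, and let the context be $i^{\rm r}$ with probability $\rho\triangleq16\Delta^2$ and $i^{\rm c}$ otherwise. Call a retained leaf $i$ \emph{fooled} if its dataset misses $i^{\rm r}$, in which case ERM returns $f_+$ or $f_-$. Given the retained set, each of its leaves is unfooled with probability at most $(N_0+1)\rho/n\le32\Delta^4T/n^3<1/24$. So the event $\mathcal B$ that at most one sixth of them are unfooled has probability at least $3/4$.

Consider a second-phase episode $t$ before the oracle switches. The policy is the same in contexts $i^{\rm c}$ and $i^{\rm r}$. Let $\alpha_{t,i}$ be the probability that it fails to end at leaf $i$ with an action in $\{1,2\}$, and let $\alpha_t$ be the average over $i$. At leaf $i$ it plays action $2$ at least as often as action $1$, so
\begin{equation}\label{eq:gap}
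V^\star-V(\pi_t)\ge(1-\rho)(\Delta+\alpha_t/2)\ge\Delta/2+\alpha_t/4.
\end{equation}
First-phase policies have value at most $1/n$, so they also cost at least $\Delta/2$. It now suffices to show that, if $\Reg\le\Delta T$, then with constant probability the oracle never switches.

Fix $f\in\calF\setminus\{g\}$. Let $X_t$ be the loss of $g$ minus the loss of $f$ if episode $t$ is sent to the oracle before the switch, and let $X_t=0$ otherwise. In contexts $i^{\rm c}$ and $i^{\rm r}$, we have $X_t=0$ unless leaf $i$ is retained and the episode ends there. In that case:
\begin{itemize}[nosep]
\item In context $i^{\rm c}$, the proxy is $r$. So $|X_t|\le4\Delta$, and $X_t$ has conditional mean at most $4\Delta^2=\rho/4$.
\item In context $i^{\rm r}$, we have $|X_t|\le1$. If $i$ is fooled, the proxy is $J(w^{(0)},a)=\mathbb I\{a\le2\}$. Then $X_t\le-1/2$ for $a\le2$, and $X_t\le0$ for $a>2$.
\end{itemize}
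On $\mathcal B$, Eq.~\eqref{eq:gap} thus bounds the mean of $X_t$ given the past by
\[
\frac\rho n\sum_{i\text{ retained}}\Big(\frac14-\frac{1-\alpha_{t,i}}2+\frac32\,\mathbb I\{i\text{ unfooled}\}\Big)\le\frac{\rho\alpha_t}2\le2\rho\,\big(V^\star-V(\pi_t)\big).
\]
These nonnegative upper bounds have total expectation at most $2\rho\,\Reg\le32\Delta^3T=o(\sqrt T)$, because $T\ge n^{10}$. Also $\sum_t\E X_t^2\le32\Delta^2T=o(T)$. Apply Markov's inequality to the drift and Doob's maximal inequality to the martingale part, for each of the three choices of $f$. With probability at least $3/4-o(1)$, no partial sum of the $X_t$ exceeds $\sqrt T$, and the oracle never switches. \qed

\end{document}
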